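# Beyond the Coulomb Gas: Outage Exponents of Correlated MIMO Channels and When They Can Be Computed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Coulomb gas method gives the outage exponent of a large i.i.d. Rayleigh channel. It relies on an explicit eigenvalue density, which a general correlated channel does not have. Here the exponent is obtained without one. We treat every zero-mean channel $H=\sum_\ell A_\ell ZB_\ell$, where $Z$ is i.i.d. complex Gaussian and the finitely many coefficient matrices are bounded and have limiting moments. At every positive rate and every fixed signal to noise ratio, the exponent exists and is given by an explicit, geometrically convergent recursion. The same recursion gives the eigenvalue distribution conditioned on outage. For finite Rayleigh arrays with arbitrary covariance, a saddle point formula gives the outage probability within a factor of 10. The main tool is a dimension-free transport inequality for phase-invariant plurisubharmonic weights. We also find where such a theory must stop. For zero-mean block channels with rational coefficients, the outage exponent is computable. If a line of sight is allowed, no algorithm approximates it within any constant factor. Even with zero mean, no algorithm approximates the exponent of the upper tail within any additive constant.

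## I. Introduction

Consider the channel $y=Hx+\text{noise}$, with a matrix $H$ that is known to the receiver and constant over a codeword. After the signal to noise ratio (SNR) and the input covariance are absorbed into $H$, the mutual information and the outage probability are

$$I(H)=\log\det(\mathbf 1+HH^\dagger),\qquad P_{\rm out}(R)=\mathbb P(I\le R).\tag{1}$$

For an array of size $n$, the mean of $I$ grows like $nr_{\rm erg}$ while its variance stays bounded. Outage at a rate $nr$ with $r<r_{\rm erg}$ is therefore a large deviation. The quantity of interest is the *outage exponent* $\lim -n^{-2}\log P_{\rm out}(nr)$.

Kazakopoulos, Mertikopoulos, Moustakas and Caire [1] calculated this exponent for i.i.d. Rayleigh fading by treating the eigenvalues as a Coulomb gas; the underlying large deviation principle can be found in [2]. They also obtained the upper tail and the spectrum of a channel in outage. They singled out correlated channels as the next, and much harder, problem.

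For correlated channels the Gaussian region around the mean is well understood [3]–[5]. Separable correlation admits determinantal formulas [6], and one-sided correlation admits a large deviation principle through spherical integrals [7]. A variance profile or a sum of differently correlated paths, however, leads to a model of several interacting random matrices. For such models the general theory supplies upper and lower bounds, but not their equality [8], [9]. The limit exists when the potential is convex [10], [11], but the potential relevant to outage is in general convex only for rates near $r_{\rm erg}$.

In this paper we replace convexity by plurisubharmonicity, which holds at every rate below the mean. There are three main results.

1. For zero-mean channels $\sum_\ell A_\ell ZB_\ell$ with finitely many bounded coefficients having limiting moments, the outage exponent exists and equals $\int_0^\infty(r_\infty(k)-r)_+\,dk$. The function $r_\infty$ is the limit of an explicit recursion (Theorem 6).
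2. For a finite Rayleigh channel with any covariance, a saddle point formula is accurate within a factor of 10. Relative error $\varepsilon$ is achievable at a cost polynomial in the size, the SNR, $1/R$ and $1/\varepsilon$ (Theorem 5).
3. For rational block channels, the exponent in the first result is computable. It becomes uncomputable if a line of sight is allowed, or if the upper tail replaces the lower one (Theorem 9).

Several ingredients are borrowed. Hörmander's estimate [12] is known to give variance bounds and a Prékopa theorem under circular symmetry, by work of Berndtsson [13] and Cordero-Erausquin [14]. Deducing a large-matrix limit from a rapidly mixing dynamics is the strategy of [10], [11]. The new steps in the positive results are the transport inequality of Proposition 3 and the entropy contraction of Theorem 4. The negative results rest on MIP\*=RE [19], [20]. A reduction from nonlocal games was recently used for the capacity of Gaussian networks in [21].

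### A. Outline

Section II develops the method. Section III evaluates the outage probability, and Section IV examines special cases. Section V proves the uncomputability results. Supporting proofs are in the appendices.

## II. Methodology

### A. Mapping the Problem to Two Coupled Gaussian Matrices

A *Rayleigh channel* is an $M\times N$ matrix $H=Lz$. Here $z$ has the law $\gamma=\mathcal{CN}(0,\mathbf 1)$ on $\mathbb C^d$, $d=MN$, and $L$ is any complex-linear map. Put

$$v=\max_{|z|=1}\|Lz\|_F^2,\qquad R_{\rm erg}=\mathbb E I .$$

Thus $v$ is the largest eigenvalue of the covariance of the entries of $H$. In the i.i.d. model of [1] at SNR $\rho$, it equals $\rho/N$. For $s\ge0$ define

$$\Psi(s)=-\log\mathbb E e^{-sI},\qquad \mu_s=e^{\Psi(s)-sI}\gamma .\tag{2}$$

The mean and variance of $I$ under $\mu_s$ are $\Psi'(s)$ and $-\Psi''(s)$.

Let $K_z=\mathcal{CN}(0,(\mathbf 1+HH^\dagger)^{-1})$. For integer $s$, draw $z$ from $\mu_s$ and then the columns of $X=(x_1,\dots,x_s)$ independently from $K_z$. The determinants cancel, and the joint density is proportional to

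$$\exp\big(-|z|^2-\|X\|_F^2-\|X^\dagger H\|_F^2\big).\tag{3}$$

This is the usual replica representation [3], used here with a number of replicas proportional to the array size. Each of $z$ and $X$ is Gaussian given the other. A *sweep* resamples them in turn:

$$X=(\mathbf 1+HH^\dagger)^{-1/2}G,\qquad z_{\rm new}=(\mathbf 1+L^\dagger XX^\dagger L)^{-1/2}g .\tag{4}$$

Here $G$ and $g$ have fresh $\mathcal{CN}(0,1)$ entries, and $XX^\dagger$ acts by left multiplication. A sweep preserves $\mu_s$. We will show that it approaches $\mu_s$ at a rate that depends only on $sv$.

Call a function or measure *invariant* if it is unchanged by $z\mapsto e^{i\theta}z$. A continuous function is *plurisubharmonic* (psh) if it is subharmonic on every complex line. Call a probability measure *admissible* if it is proportional to $e^{-\psi}\gamma$ with $\psi$ continuous, invariant and psh. We write $D$ for relative entropy and $W_2$ for the quadratic Wasserstein distance. Gradients are taken in $\mathbb R^{2d}$.

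**Lemma 1.** *The function $z\mapsto I(Lz)$ is invariant and psh, and its Hessian has norm at most $5v/2$. With $\|\cdot\|_*$ the nuclear norm,*

$$|I(H)-I(H')|\le\|H-H'\|_*\le\sqrt N\,\|H-H'\|_F,\tag{5}$$

$$D(K_z\|K_{z'})\le\tfrac54v\,|z-z'|^2.\tag{6}$$

**Lemma 2** (cf. [13], [14]). *Let $\mu\propto e^{-\phi}dz$, where $\phi$ is continuous and invariant and $\phi-c|z|^2$ is psh for some $c>0$. Every real Lipschitz $f$ satisfies $\operatorname{Var}_\mu f\le\frac1{2c}\int|\nabla f|^2d\mu$. For invariant $f$ the constant improves to $\frac1{4c}$.*

Both lemmas are proved in Appendix A. They show that $\mu_s$ is admissible and that

$$0\le-\Psi''(s)\le Nv/4\qquad\text{for all }s\ge0.\tag{7}$$

### B. Dimension-Free Convergence

A variance bound does not control a chain started at relative entropy of order $n^2$. For that we need an analogue of Talagrand's Gaussian inequality [15].

**Proposition 3 (Transport inequality).** *If $\mu$ is admissible and $\nu$ is an invariant probability measure, then $W_2^2(\nu,\mu)\le6\,D(\nu\|\mu)$.*

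The proof is in Appendix B. We apply the inequality while revealing one replica at a time, in the manner of the localization schemes of [18].

**Theorem 4 (Entropy contraction).** *Let $H$ be any Rayleigh channel with $v\le1/16$, and let $s\ge0$ be an integer. If $\nu_j$ is the law of $z$ after $j$ sweeps started from $\gamma$, then*

$$D(\nu_j\|\mu_s)\le sR_{\rm erg}\,(1-e^{-12sv})^j.\tag{8}$$

*Proof.* Let $\nu$ be invariant with $D(\nu\|\mu_s)<\infty$. Draw $z$ from $\nu$ and then $x_1,\dots,x_s$ independently from $K_z$. Let $\nu^i$ be the conditional law of $z$ given $x_1,\dots,x_i$. Let $\mu^i$ be the corresponding conditional law when the prior is $\mu_s$. By (3),

$$\mu^i\propto\exp\Big(-\sum_{l\le i}|x_l^\dagger H|^2-(s-i)I\Big)\gamma .$$

Hence $\mu^i$ is admissible for every value of the revealed vectors. Also $\nu^i$ is invariant, because $K_z$ does not depend on the phase of $z$.

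Put $d_i=\mathbb E\,D(\nu^i\|\mu^i)$, with the expectation taken under the prior $\nu$. The chain rule gives

$$d_i-d_{i+1}=\mathbb E\,D\Big(\int K_z\,d\nu^i\,\Big\|\int K_z\,d\mu^i\Big).$$

Couple $\nu^i$ and $\mu^i$ optimally. Joint convexity of $D$, then (6), then Proposition 3 give

$$d_i-d_{i+1}\le\tfrac54v\,\mathbb E\,W_2^2(\nu^i,\mu^i)\le8v\,d_i .$$

Since $1-8v\ge e^{-12v}$ for $v\le1/16$, we obtain $d_s\ge e^{-12sv}d_0$.

By the chain rule, the relative entropy between the two laws of $X$ is $d_0-d_s\le(1-e^{-12sv})D(\nu\|\mu_s)$. Resampling $z$ given $X$ cannot increase it. Each $\nu_j$ is a mixture of centered complex Gaussians, hence invariant, so this bound iterates. Finally, $D(\gamma\|\mu_s)=sR_{\rm erg}-\Psi(s)\le sR_{\rm erg}$. ∎

## III. Evaluation of the Outage Probability

### A. Finite Arrays

**Theorem 5.** *Let $H$ be any Rayleigh channel and let $R>0$.*

*(a) The equation $\Psi'(s)+1/s=R$ has a unique solution $s>0$, and*

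$$\frac1{10}\,\frac{e^{sR-\Psi(s)}}{\sqrt{1-s^2\Psi''(s)}}\le P_{\rm out}(R)\le\frac{e^{sR-\Psi(s)}}{\sqrt{1-s^2\Psi''(s)}}.\tag{9}$$

*(b) Given $L$, $R$ and $0<\varepsilon<1$, a randomized algorithm finds $P_{\rm out}(R)$ within a factor $1\pm\varepsilon$ with probability at least $3/4$. Its cost is polynomial in $M$, $N$, $1+v$, $1+1/R$ and $1/\varepsilon$, when real arithmetic, elementary functions and scalar random draws have unit cost.*

*Proof.* Since $I\le\|H\|_F^2\le v|z|^2$ and $\Psi$ is concave,

$$s\Psi'(s)\le\Psi(s)\le d\log(1+sv)\le d\sqrt{sv}.\tag{10}$$

So $\Psi'(s)+1/s$ decreases strictly from $\infty$ to $0$. The solution is therefore unique, and it satisfies

$$s\le s_{\max}:=4d^2v/R^2+2/R.\tag{11}$$

Berndtsson's theorem [13] states that if $\phi(z,w)$ is psh on $\mathbb C^d\times\mathbb C$ and invariant in $z$, then $-\log\int e^{-\phi(z,w)}dz$ is subharmonic in $w$. Apply it to $\phi=|z|^2+\lambda(I-\operatorname{Re}w)_+$ with $\lambda>0$. The resulting function depends only on $\operatorname{Re}w$, so it is convex. Letting $\lambda\to\infty$ shows that $P_{\rm out}$ is log-concave.

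Hence $p(t)=se^{\Psi(s)-st}P_{\rm out}(t)$ is log-concave. It is the density of $I+\xi/s$, where $z\sim\mu_s$ and $\xi$ is an independent unit exponential. Its mean is $R$ and its variance is $\sigma^2=s^{-2}-\Psi''(s)$.

A log-concave density satisfies $12^{-1/2}\le\sigma\max p\le1$ [23], and its value at the mean is at least $e^{-1}\max p$ [22]. Since $e\sqrt{12}<10$, this proves (9). Part (b) is proved in Appendix C. ∎

By concavity, $\sup_{t\ge0}[\Psi(t)-tR]=\int_0^\infty(\Psi'(t)-R)_+dt$. The Chernoff bound, together with (7), (9) and (11), therefore gives

$$0\le-\log P_{\rm out}(R)-\int_0^\infty(\Psi'(t)-R)_+dt\le\log\Big(10\sqrt{1+s_{\max}^2Nv/4}\Big).\tag{12}$$

### B. Large Arrays

Let $Z$ be $n\times n$ with i.i.d. $\mathcal{CN}(0,1/n)$ entries, and let

$$H_n=\mathcal L_nZ=\sum_{\ell}A_{\ell,n}ZB_{\ell,n}.\tag{13}$$

We assume the following.

- The number of terms is fixed.
- The deterministic $n\times n$ coefficients have uniformly bounded operator norms.
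- The normalized trace of every word in the $A_{\ell,n}$ and their adjoints converges, and likewise for the $B_{\ell,n}$.

Let $\rho>0$ bound $\|\mathcal L_n\|^2$, the operator norm being taken with respect to the Frobenius norm. Then $v\le\rho/n$.

A *rational block channel* is the case $n=qm$, $A_{\ell,n}=a_\ell\otimes\mathbf 1_m$, $B_{\ell,n}=b_\ell\otimes\mathbf 1_m$, with fixed $q\times q$ matrices $a_\ell,b_\ell$ over $\mathbb Q+i\mathbb Q$ and $m\to\infty$. Equivalently, each of the $q^2$ blocks of $H_n$ is a fixed rational linear combination of the blocks of $Z$.

The limit is expressed in free probability [25]. Fix $k\ge0$. Take a tracial von Neumann algebra with trace $\tau$ that contains the following mutually free objects:

- the two limiting families $\{a_\ell\}$ and $\{b_\ell\}$;
- standard circular elements $c_0,c_1,\dots$;
- free Poisson (Marčenko–Pastur) elements $y_0,y_1,\dots$ of rate $k$ and jump size one.

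On $L^2(\tau)$ put $\mathcal Lx=\sum_\ell a_\ell xb_\ell$. Starting from $h_0=\mathcal Lc_0$, define

$$\begin{aligned}S_j&=(1+h_jh_j^\dagger)^{-1/2}\,y_j\,(1+h_jh_j^\dagger)^{-1/2},\\ h_{j+1}&=\mathcal L\,(1+\mathcal L^\dagger S_j\mathcal L)^{-1/2}\,c_{j+1},\end{aligned}\tag{14}$$

where $S_j$ acts by left multiplication. Set $r_j(k)=\tau\log(1+h_jh_j^\dagger)$. The initial value $r_0(k)=r_{\rm erg}$ is the limiting ergodic rate.

**Theorem 6.** *Under the above assumptions on (13):*

*(a) The limit $r_\infty(k)=\lim_jr_j(k)$ exists, and*

$$|r_j(k)-r_\infty(k)|\le\varepsilon_j:=\sqrt{6\rho k\,r_{\rm erg}}\;(1-e^{-12\rho k})^{j/2}.\tag{15}$$

*It is nonincreasing, $\rho/4$-Lipschitz and at most $\sqrt{\rho/k}$.*

*(b) For every $r>0$,*

$$\mathcal E(r):=\lim_{n\to\infty}-\frac1{n^2}\log P_{\rm out}(nr)=\int_0^\infty\big(r_\infty(k)-r\big)_+\,dk.\tag{16}$$

*(c) Let $0<r<r_{\rm erg}$ and choose $k$ with $r_\infty(k)=r$. The spectral laws of $h_jh_j^\dagger$ have a weak limit. Conditioned on $I(H_n)\le nr$, the empirical eigenvalue distribution of $H_nH_n^\dagger$ converges weakly in probability to that limit.*

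*(d) For a rational block channel and rational $r>0$, a deterministic algorithm computes $\mathcal E(r)$ to any prescribed accuracy.*

*Proof.* (a) Take integers $s_n$ with $s_n/n\to k$, and let $H_{n,j}$ be the channel after $j$ sweeps. Recursion (14) is the large-$n$ form of (4). Precisely, Appendix D shows that for fixed $j$,

$$n^{-1}\mathbb E\,I(H_{n,j})\to r_j(k),\tag{17}$$

and that the singular value distribution of $H_{n,j}$ converges almost surely in $W_2$ to that of $h_j$.

Write $\|X\|_2=n^{-1/2}\|X\|_F$. By Theorem 4 and Proposition 3, $H_{n,j}$ can be coupled with a channel $\tilde H_n$ drawn from $\mu_{s_n}$ so that

$$\limsup_n\ \mathbb E\|H_{n,j}-\tilde H_n\|_2^2\le\varepsilon_j^2.\tag{18}$$

By (5), $I/n$ is 1-Lipschitz for this norm. Every limit point of $\Psi_n'(s_n)/n$ thus lies within $\varepsilon_j$ of $r_j(k)$. As $\varepsilon_j\to0$, both sequences converge to a common limit, and (15) follows.

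Since $\Psi'_n$ is monotone, we also have $\Psi_n'(kn)/n\to r_\infty(k)$. The remaining properties follow from (7) and (10).

(b) At $R=nr$, the right side of (12) is $\log n+O(1)$. By (10), the integral in (12) equals

$$n^2\int_0^{\rho/r^2}\big(\Psi_n'(kn)/n-r\big)_+dk .$$

The integrand is at most $R_{\rm erg}/n\le\rho$, so dominated convergence gives (16).

(c) Let $\nu$ be $\gamma$ conditioned on outage. It is invariant, and

$$D(\nu\|\mu_{s_n})\le s_nnr-\Psi_n(s_n)-\log P_{\rm out}(nr)=o(n^2),$$

because $\mathcal E(r)=\int_0^k(r_\infty(t)-r)\,dt$. By Proposition 3 and the triangle inequality, (18) remains true with $\tilde H_n$ drawn from $\nu$.

The $W_2$ distance between the singular value distributions of two matrices is at most their $\|\cdot\|_2$ distance. Letting $n\to\infty$ shows that the singular value laws of $h_j$ and $h_{j'}$ are within $\varepsilon_j+\varepsilon_{j'}$ of each other, so they converge. Letting $j\to\infty$ in (18) then gives the claim.

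(d) Appendix D shows that $r_j(k)$ is computable for rational $k$. By (15), so is $r_\infty(k)$. The integrand of (16) is $\rho/4$-Lipschitz and vanishes for $k\ge\rho/r^2$, so Riemann sums converge with a known error. ∎

## IV. Analysis of Special Cases

### A. I.I.D. Fading

For $\mathcal L_n=\sqrt\rho\,\mathrm{id}$, the eigenvalues of $ZZ^\dagger$ under $\mu_{kn}$ form a Coulomb gas with potential $x+k\log(1+\rho x)$. Thus $-k$ is the Lagrange multiplier of [1]. Parts (b) and (c) of Theorem 6 generalize the lower-tail exponent and the constrained Marčenko–Pastur law found there.

### B. Standard Correlation Models

Rectangular arrays fit into (13) by padding with zeros. Several independent Gaussian matrices fit by using different blocks of $Z$. This covers sums $\sum_\ell R_\ell^{1/2}Z_\ell T_\ell^{1/2}$ whose correlation matrices satisfy the assumptions above, whether or not they commute. It also covers blockwise constant variance profiles and finitely many correlated subcarriers.

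### C. Low-Rank Line of Sight

Add to (13) a deterministic matrix of rank $o(n)$ and squared Frobenius norm $O(n)$. Its nuclear norm is $o(n)$, so by (5) it changes $I$ by $o(n)$. Since $\mathcal E$ is continuous, (16) is unchanged. A line of sight of rank proportional to $n$ behaves very differently, as we show next.

## V. Limits of Computability

A rational block channel *with line of sight* has an additional term $a_0\otimes\mathbf 1_m$, with $a_0$ rational. The *lower* and *upper exponents* of a sequence of probabilities $p_n$ are the limit inferior and superior of $-n^{-2}\log p_n$.

For a square matrix, $\|\cdot\|_2$ always denotes the Frobenius norm divided by the square root of its size. For $m\times m$ matrices we also use the subadditive quantity

$$\|A\|_\circ=\inf_E\Big(\|A-E\|_2+\sqrt{\operatorname{rank}(E)/m}\Big)\le\|A\|_2 .$$

All projections are orthogonal. The next two lemmas are proved in Appendix E.

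**Lemma 7.** *From a Turing machine one can compute a rational $\varepsilon_0>0$ and expressions $Q_1,\dots,Q_J$. Each is an integer linear combination of $\mathbf 1$ and finitely many matrix variables, and each variable is itself one of the $Q_e$. They have the following properties.*

- *If the machine halts, then in some dimension the variables can be chosen so that every $Q_e$ is a projection.*
- *Otherwise, in every dimension and for all values of the variables, some $Q_e$ satisfies $\|Q_e-P\|_\circ\ge\varepsilon_0$ for all projections $P$.*

The mutual information of two subchannels with a line of sight detects projections.

**Lemma 8.** *For $Q\in\mathbb C^{m\times m}$ let*

$$\Delta(Q)=\frac1m\Big[I\Big(\frac{3Q+\mathbf 1}2\Big)+I\Big(\frac{3Q-4\cdot\mathbf 1}2\Big)\Big]-\log\frac{25}4 .$$

*Then $\Delta(Q)\ge0$, with equality for projections. Moreover, some projection $P$ satisfies $\|Q-P\|_\circ\le C_0\sqrt{\Delta(Q)}$, where $C_0$ is an absolute constant.*

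**Theorem 9.** *In each of the following two settings there is an algorithm that, given a Turing machine and an integer $K\ge1$, outputs a channel and rationals $r>0$, $B\ge1$ with the stated property.*

*(a) The channel is a rational block channel with line of sight and nonsingular covariance. If the machine halts, the upper exponent of $\mathbb P(I\le nr)$ is at most $B$. Otherwise its lower exponent is at least $KB$.*

*(b) The channel is a zero-mean rational block channel. If the machine halts, the upper exponent of $\mathbb P(I\ge nr)$ is at most $B$. Otherwise its lower exponent is at least $B+K$.*

*Consequently no algorithm approximates the exponents in (a) within a constant factor, or those in (b) within an additive constant.*

*Proof.* The density of $Z$ is proportional to $\exp(-n^2\|Z\|_2^2)$. Symmetry with Jensen's inequality, and the Chernoff bound, give respectively

$$\mathbb P(\|Z-\hat Z\|_2\le t)\ge e^{-n^2\|\hat Z\|_2^2}\,\mathbb P(\|Z\|_2\le t),\tag{19}$$

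$$\mathbb P(\|Z\|_2^2\ge T)\le e^{-n^2(T-1-\log T)}\qquad(T\ge1).\tag{20}$$

(a) Let $q=2J$. Substitute distinct off-diagonal blocks of $Z$ for the variables of Lemma 7, and put

$$H^0(Z)=\bigoplus_{e=1}^J\Big(\frac{3Q_e+\mathbf 1}2\oplus\frac{3Q_e-4\cdot\mathbf 1}2\Big),\qquad H=H^0(Z)+\delta Z .$$

The linear part of $H^0$ maps off-diagonal blocks to diagonal ones, so it is nilpotent. Hence $H$ has nonsingular covariance for every $\delta>0$. By definition,

$$I(H^0)/n=\log\tfrac52+q^{-1}\sum_e\Delta(Q_e).$$

Choose a rational $0<\eta\le\min\{1,\varepsilon_0^2/(3qC_0^2)\}$, and a rational $r$ with $\eta<r-\log\frac52<2\eta$. Let $\lambda\ge1$ be a rational bound on the norm of the linear part of $H^0$. Put $t=\eta/(4\lambda)$ and $B=2/t^2$, and restrict to $\delta\le\eta/4$.

Suppose the machine halts. Fill the variable blocks with as many copies of the exact solution as fit, and pad with zeros. This gives $\hat Z$ with $\|\hat Z\|_2\le1$ and $I(H^0(\hat Z))/n\to\log\frac52$. If $\|Z-\hat Z\|_2\le t$, then by (5)

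$$I(H)/n\le\log\tfrac52+\lambda t+2\delta+o(1)<r$$

for large $n$. Bounding each entry separately gives $\mathbb P(\|Z\|_2\le t)\ge(t^2/2)^{n^2}$. By (19), the upper exponent is at most $1+\log(2/t^2)\le B$.

Suppose the machine does not halt. Lemmas 7 and 8 give $I(H^0)/n\ge\log\frac52+3\eta$ for every $Z$. Outage then requires $\|Z\|_2\ge\eta/\delta$. Since $B$ does not depend on $\delta$, (20) lets us compute a rational $\delta$ for which the lower exponent is at least $KB$.

(b) Replace $\mathbf 1$ in each $Q_e$ by a new variable $X_0$, and call the result $\tilde Q_e$. With $q=2J+1$, the matrices

$$X=X_0\oplus\bigoplus_{e=1}^J\Big((X_0-2\tilde Q_e)\oplus\big(X_0+(i-1)\tilde Q_e\big)\Big)$$

form a space $\mathcal S\otimes\mathbb C^{m\times m}$, where $\mathcal S$ has a rational basis. Let $\Pi$ be the orthogonal projection onto this space. Then $H=\delta\,\Pi Z$ is a zero-mean rational block channel for rational $\delta$.

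Suppose that such an $X$ satisfies

$$I(X)\ge n(\log2-\eta),\qquad\|X\|_2^2\le1+\eta,\tag{21}$$

where $0<\eta<1/2$. For $x\ge0$ and $y=(1+x^2)/2$ we have

$$y-1-\log y\ge(\sqrt y-1)^2\ge(x-1)^2/16 .$$

Averaging over the singular values $x$ of $X$ shows that the mean of $(x-1)^2$ is at most $24\eta$. So each block is within $O(\sqrt\eta)$ of a unitary in $\|\cdot\|_2$. Here and in the next paragraph the implied constants are computable.

After multiplying all variables on the left by one unitary, $X_0=\mathbf 1+O(\sqrt\eta)$. Then $\mathbf 1-2Q_e=U+O(\sqrt\eta)$ for a unitary $U$, and the companion block is $\frac{1+i}2(\mathbf 1-iU)+O(\sqrt\eta)$. The Hermitian square of $\frac{1+i}2(\mathbf 1-iU)$ is $\mathbf 1+\operatorname{Im}U$. Hence $\operatorname{Im}U=O(\sqrt\eta)$, and every $Q_e$ is within $O(\sqrt\eta)$ of a projection.

By Lemma 7 we can therefore compute a rational $\eta$ for which (21) is impossible unless the machine halts. Choose a rational $r$ with $\eta/2<\log2-r<\eta$. Let $\delta\le\eta/8$ and $B=\delta^{-2}$.

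If the machine halts, the exact solution with $X_0=\mathbf 1$ makes $X$ unitary. Repeating it and padding with zeros gives $\hat X$ with $\|\hat X\|_2\le1$ and $I(\hat X)/n\to\log2$. For large $n$, the event $\|Z-\hat X/\delta\|_2\le2$ implies $I(H)\ge nr$. By (19), the upper exponent is at most $B$.

Otherwise $I(H)\ge nr$ forces $\|Z\|_2^2\ge T:=(1+\eta)B$. Choose $\delta$ so small that $T-1-\log T\ge B+K$, and apply (20).

In either setting, an approximation algorithm used with a sufficiently large $K$ would decide the halting problem. ∎

## VI. Conclusion

The outage analysis of [1] extends to all correlated Rayleigh channels of the form (13). The Coulomb gas is replaced by two coupled Gaussian matrices, and its integral equation by the recursion (14). The argument uses phase invariance, which a line of sight destroys, and plurisubharmonicity of the tilt, which fails in the upper tail. Theorem 9 shows that in those two cases no computable formula can cover all block channels.

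Two questions remain open. The contraction factor in (15) is independent of the array size but very close to one when $\rho k$ is large, and we do not know its true order. We also do not know whether the lower and upper exponents in Theorem 9 always coincide.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* By the Cauchy–Binet formula, $e^I$ is the sum of the squared moduli of all minors of $H$, including the empty one. The minors are holomorphic in $z$, so $I$ is psh. Invariance is clear.

Let $C=(\mathbf 1+HH^\dagger)^{-1}$. The gradient of $I$ in $H$ is $2CH$, whose operator norm is at most one. This gives (5). The second derivative in a direction $E$ is

$$2\operatorname{tr}\big(CE(\mathbf 1-H^\dagger CH)E^\dagger\big)-2\operatorname{Re}\operatorname{tr}\big((H^\dagger CE)^2\big).$$

It lies between $-\frac12\|E\|_F^2$ and $\frac52\|E\|_F^2$, which bounds the Hessian.

With $E=H'-H$, the formula for the relative entropy of two Gaussians reads

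$$D(K_z\|K_{z'})=\operatorname{tr}(E^\dagger CE)-\big[I(H')-I(H)-2\operatorname{Re}\operatorname{tr}(H^\dagger CE)\big].$$

The first term is at most $\|E\|_F^2$. By Taylor's formula the bracket is at least $-\frac14\|E\|_F^2$. This proves (6). ∎

*Lemma 2.* An invariant psh function is smallest at the origin, so $\mu$ has Gaussian tails. Hörmander's theorem [12] states that if $\phi-c|z|^2$ is psh, every $\bar\partial$-closed form $\sum g_j\,d\bar z_j$ with coefficients in $L^2(\mu)$ equals $\bar\partial u$ for some $u$ with $\int|u|^2d\mu\le c^{-1}\int\sum|g_j|^2d\mu$. Applied to $\bar\partial f$, it gives $u$ such that $f-u$ is entire and

$$\|u\|^2_{L^2(\mu)}\le\frac1{4c}\int|\nabla f|^2d\mu .$$

Decompose $f=\sum_{j\in\mathbb Z}f_j$ orthogonally in $L^2(\mu)$, where $f_j(e^{i\theta}z)=e^{ij\theta}f_j(z)$. An entire function has no components with $j<0$, and its component with $j=0$ is constant. Therefore

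$$\operatorname{Var}_\mu f_0+\sum_{j<0}\|f_j\|^2\le\|u\|^2 .$$

For invariant $f$ the left side is $\operatorname{Var}_\mu f$. For any real $f$ it is at least half of $\operatorname{Var}_\mu f$, because $\|f_j\|=\|f_{-j}\|$. ∎

## Appendix B: Proof of the Transport Inequality

We regularize the dual potential by the method of Lasry and Lions [16], so that tilting by it keeps the weight psh. The reduction of transport inequalities to test functions of controlled curvature is in the spirit of [17].

By Kantorovich duality, $\frac16W_2^2(\nu,\mu)$ is the supremum of $\int u\,d\nu-\int w\,d\mu$ over bounded continuous $u,w$ with $u(y)\le w(z)+\frac16|y-z|^2$. Averaging over the phase, we may take $u$ and $w$ invariant. Since $\int u\,d\nu\le D(\nu\|\mu)+\log\int e^ud\mu$, it suffices to prove

$$\log\int e^u\,d\mu\le\int w\,d\mu.\tag{22}$$

Define the bounded invariant functions

$$g(y)=\inf_z\big[w(z)+\tfrac16|y-z|^2\big],\qquad f(x)=\sup_y\big[g(y)-\tfrac13|x-y|^2\big].$$

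Then $u\le g\le f$. The function $g-\frac16|\cdot|^2$ is concave, and $f+\frac13|\cdot|^2$ is convex. Moreover,

$$f(x)-\tfrac13|x|^2=\sup_y\big[g(y)-\tfrac16|y|^2-\tfrac16|y-2x|^2\big]$$

is concave, being a partial supremum of a jointly concave function. Hence $f$ is differentiable and $\nabla f$ is $\frac23$-Lipschitz.

If $y$ attains the supremum defining $f(x)$, then $\nabla f(x)=\frac23(y-x)$ and $g(y)\le w(x)+\frac16|x-y|^2$. It follows that

$$f+\tfrac38|\nabla f|^2\le w.\tag{23}$$

In particular $\nabla f$ is bounded.

For $0\le t\le1$ let $\pi_t\propto e^{tf}\mu$. The function $\frac13|z|^2-tf$ is convex, hence psh. Lemma 2 thus applies to $\pi_t$ with $c=\frac23$, and gives the constant $\frac38$ for invariant functions.

Put $G(t)=\int|\nabla f|^2d\pi_t$. The function $|\nabla f|^2$ is invariant and Lipschitz, and its gradient has length at most $\frac43|\nabla f|$ almost everywhere. By Cauchy–Schwarz and Lemma 2,

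$$G'(t)=\operatorname{Cov}_{\pi_t}(f,|\nabla f|^2)\le\tfrac38\cdot\tfrac43\,G(t)=\tfrac12G(t).$$

So $G(t)\le e^{1/2}G(0)\le2G(0)$. Taylor's formula for $t\mapsto\log\int e^{tf}d\mu$ now gives

$$\log\int e^fd\mu=\int f\,d\mu+\int_0^1(1-t)\operatorname{Var}_{\pi_t}f\,dt\le\int\big(f+\tfrac38|\nabla f|^2\big)d\mu .$$

Together with $u\le f$ and (23), this proves (22). ∎

## Appendix C: Proof of Theorem 5(b)

We use the following result of [24]. Suppose that $e^{-\phi}$ satisfies a Poincaré inequality and that $\nabla\phi$ is Lipschitz. Then averaged Langevin Monte Carlo samples it within total variation $\delta$ at a cost polynomial in the dimension, those two constants, the initial relative entropy and $1/\delta$.

For $\mu_s$ with real $s\le s_{\max}$, the Poincaré constant is at most $1/2$ by Lemma 2. The Lipschitz constant is at most $2+5sv/2$, and $D(\gamma\|\mu_s)\le sdv$. Taking $\delta$ inverse polynomial, we may treat polynomially many samples as exact.

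If $R\ge2dv/\varepsilon$, output 1, which is correct by Markov's inequality. Otherwise use the identity

$$P_{\rm out}(R)=e^{sR-\Psi(s)}\alpha(s),\qquad\alpha(s)=\int_{\{I\le R\}}e^{-s(R-I)}\,d\mu_s .$$

By (7) and (9), at the saddle point $\alpha$ is at least $\alpha_0=\frac1{10}(1+s_{\max}^2Nv/4)^{-1/2}$. Also $|(\log\alpha)'|\le R+dv$. A grid in $[0,s_{\max}]$ of mesh at most $1/(R+dv)$ therefore contains a point with $\alpha\ge\alpha_0/e$.

The integrand defining $\alpha$ lies in $[0,1]$. Estimate $\alpha$ at every grid point within $\varepsilon\alpha_0/30$ by sample means, and select the point $s$ with the largest estimate. There $\alpha(s)\ge\alpha_0/4$, so the relative error is below $\varepsilon/7$.

Finally, estimate $\Psi(s)=\int_0^s\mathbb E_{\mu_t}I\,dt$ within $\varepsilon/4$ by a Riemann sum of sample means. Inequality (7) bounds both the discretization error and the variances. By Chebyshev's inequality and a union bound, polynomially many samples suffice for all the estimates. ∎

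## Appendix D: The Large-Array Limit of the Sweeps

Conjugating all $B_{\ell,n}$ by one unitary changes neither $\|\mathcal L_n\|$ nor the law of the singular values of $H_n$. Using a typical Haar unitary, we may assume that the two coefficient families are asymptotically free.

With $L=n^{-1/2}\mathcal L_n$, the sweeps (4) are exactly (14), with $c_j$ replaced by independent copies of $Z$ and $y_j$ by independent Wishart matrices $GG^\dagger/n$. By asymptotic freeness [2], [25], the normalized trace of any $*$-polynomial in these matrices and the coefficients converges almost surely to its free value. Its operator norm is almost surely eventually bounded by a deterministic constant.

Call a sequence $X_n$ *matched* to $x\in L^2(\tau)$ if for each $\varepsilon>0$ there is a $*$-polynomial $p$, with matrix evaluation $p_n$, such that

$$\|x-p\|_2\le\varepsilon,\qquad\limsup_n\|X_n-p_n\|_2\le\varepsilon\quad\text{almost surely}.$$

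Matching is preserved by linear combinations, adjoints and $\|\cdot\|_2$-approximation. It is also preserved by the following operations.

1. *Products with one factor bounded in operator norm.* If $Y$ is bounded, write $XY-pp'=(X-p)Y+p(Y-p')$. Choose $p$ first and $p'$ afterwards.
2. *The map $H\mapsto(\mathbf 1+HH^\dagger)^{-1/2}$.* For self-adjoint $a,b$ one has $\|f(a)-f(b)\|_2\le\operatorname{Lip}(f)\|a-b\|_2$. Taking $f(t)=(1+t^2)^{-1/2}$ on Hermitian dilations shows that this map is Lipschitz. We may thus replace $H$ by a polynomial, and then apply Weierstrass approximation.
3. *Applying $(1+\mathcal L^\dagger S\mathcal L)^{-1/2}$ to $c_{j+1}$, for bounded matched $S\ge0$.* The operator $\mathcal L^\dagger S\mathcal L$ is positive and bounded on $L^2$, and so are its matrix versions, uniformly for large $n$. Approximate $(1+t)^{-1/2}$ uniformly by a polynomial and use item 1.

Since $\|S_j\|\le\|y_j\|$, and likewise for the matrices, induction shows that $H_{n,j}$ is matched to $h_j$. This gives almost sure $W_2$ convergence of the singular value distributions, and hence $I(H_{n,j})/n\to r_j(k)$. Moreover $I(H_{n,j})/n\le\rho\|Z'\|_2^2$, where $Z'$ is the last Gaussian matrix used. This bound is uniformly integrable, which proves (17).

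For a rational block channel and rational $k$, each of these approximations can be carried out with explicit error and norm bounds. The same holds for a final polynomial approximation of $\log(1+t)$. The trace of the resulting polynomial is a finite sum over noncrossing partitions [25]. So $r_j(k)$ is computable. ∎

## Appendix E: Proofs of Lemmas 7 and 8

*Lemma 7.* Let $\tau$ be the normalized matrix trace. We use MIP\*=RE [19] in the synchronous form of [20, Theorem 1.1]. From a Turing machine one can compute a finite game. A strategy consists of projections $P_{x,a}$ on one finite-dimensional space, with $\sum_aP_{x,a}=\mathbf 1$ for each question $x$. It answers $(a,b)$ to the questions $(x,y)$ with probability $\tau(P_{x,a}P_{y,b})$. If the machine halts, some strategy always wins. Otherwise every strategy loses with probability at least $1/2$.

Let $\mathcal F$ be the set of losing pairs $u=(x,a)$, $w=(y,b)$ whose questions are asked with positive probability. In the halting case some strategy has $P_uP_w=0$ on $\mathcal F$. In the other case every strategy satisfies

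$$\sum_{(u,w)\in\mathcal F}\tau(P_uP_w)\ge\tfrac12.\tag{24}$$

For each $x$, introduce variables $Q_{x,a}$ for all answers but one, and define the last by $\sum_aQ_{x,a}=\mathbf 1$. The list consists of all $Q_u$, together with $Q_u+Q_w$ for $(u,w)\in\mathcal F$. In the halting case a winning strategy makes all of these projections.

Conversely, suppose that each expression is within $\varepsilon\le1$ of a projection in $\|\cdot\|_\circ$. Let $P_u$ be the projection near $Q_u$. All implied constants below are computable from the game.

Splitting a matrix $A$ along $\ker E$ and its orthogonal complement shows that $\|A\|_2\le\max(1,\|A\|)\,\|A\|_\circ$. Hence, in $\|\cdot\|_2$, each sum $\sum_aP_{x,a}$ is within $O(\varepsilon)$ of $\mathbf 1$. Likewise $P_u+P_w$ is within $O(\varepsilon)$ of a projection for $(u,w)\in\mathcal F$.

For either kind of sum $S$, we get $\tau(S^2-S)=O(\varepsilon)$. This trace is a sum of nonnegative cross terms. Therefore

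$$\|P_uP_w\|_2^2=\tau(P_uP_w)=O(\varepsilon)$$

on $\mathcal F$, and also for distinct answers to the same question.

Fix $x$, label its answers $1,2,\dots$, and let $Y=\sum_aaP_{x,a}$. Assign each eigenvalue of $Y$ to a nearest label. This gives spectral projections $\tilde P_{x,a}$ that sum to $\mathbf 1$, and

$$\|(\mathbf 1-\tilde P_{x,a})P_{x,a}\|_2\le2\|(Y-a)P_{x,a}\|_2=O(\sqrt\varepsilon).$$

Consequently, with errors $O(\sqrt\varepsilon)$,

$$\tilde P_{x,a}\approx\tilde P_{x,a}\sum_bP_{x,b}\approx\tilde P_{x,a}P_{x,a}\approx P_{x,a}.$$

The $\tilde P_{x,a}$ form a strategy for which the left side of (24) is $O(\sqrt\varepsilon)$. If the machine does not halt, this is impossible for a sufficiently small computable $\varepsilon=\varepsilon_0$. ∎

*Lemma 8.* Consider the $2m\times m$ matrices

$$V_+=\begin{pmatrix}\mathbf 1\\(3Q+\mathbf 1)/2\end{pmatrix},\qquad V_-=\begin{pmatrix}\mathbf 1\\(3Q-4\cdot\mathbf 1)/2\end{pmatrix},$$

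and let $\Pi_\pm$ be the projections onto their ranges. Then

$$|\det(V_+\ V_-)|=(5/2)^m,\qquad V_+^\dagger V_-=\tfrac34\,(3Q^\dagger Q+Q-4Q^\dagger).\tag{25}$$

Put $\Gamma=(V_+^\dagger V_+)^{-1/2}V_+^\dagger V_-(V_-^\dagger V_-)^{-1/2}$. The Schur complement formula for the Gram matrix of $(V_+\ V_-)$ gives

$$m\Delta=-\log\det(\mathbf 1-\Gamma^\dagger\Gamma)\ge\|\Gamma\|_F^2=\|\Pi_+\Pi_-\|_F^2 .$$

Thus $\Delta\ge0$. By (25), $\Delta=0$ when $Q$ is a projection.

Let $F$ be the span of the right singular vectors of $Q$ with singular value above 5. For $\xi\in F$ we have $|V_-\xi|\ge5|\xi|$ and $|V_+\xi-V_-\xi|=\frac52|\xi|$. So $|\Pi_+\zeta|^2\ge\frac34|\zeta|^2$ for all $\zeta\in V_-F$, and therefore $\dim F\le\frac43m\Delta$.

Let $Q'$ equal $Q$ on $F^\perp$ and zero on $F$, and mark the associated objects with primes. Then $\|Q'\|\le5$ and $\operatorname{rank}(Q-Q')\le\frac43m\Delta$. Since $V'_\pm=V_\pm$ on $F^\perp$, we have $\|\Pi'_\pm-\Pi_\pm\|_F^2\le2\dim F$. Hence $\|\Pi_+'\Pi_-'\|_F=O(\sqrt{m\Delta})$. The matrices $V'_\pm$ are bounded, so (25) yields

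$$\|3Q'^\dagger Q'+Q'-4Q'^\dagger\|_2=O(\sqrt\Delta).$$

The anti-Hermitian part of this matrix is $\frac52(Q'-Q'^\dagger)$. So $Q'$ is within $O(\sqrt\Delta)$ of its Hermitian part $Y$, and then $\|Y^2-Y\|_2=O(\sqrt\Delta)$. Every real $y$ is within $2|y^2-y|$ of $\{0,1\}$. Rounding the eigenvalues of $Y$ gives the required projection, and all constants are absolute. ∎
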